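# A sharp limit on reverse annealing with single-spin fluctuations in the two-pattern Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse annealing combines fluctuations with a bias toward an initial guess in order to avoid discontinuous phase transitions. Baldwin found that thermal fluctuations do this slightly better than quantum ones in a two-pattern Hopfield model with $p$-spin interactions. We determine how far the improvement can go, for odd $p\ge3$ and guesses with fewer than half their spins wrong. We allow any unbiased single-spin fluctuations of finite susceptibility, varied continuously in any way. Apart from borderline parameters, the answer is given by the sign of one explicit polynomial on an interval. If it is negative somewhere, every such protocol crosses a discontinuous transition, and every ground-state quantum protocol among them has an exponentially small gap. If it is positive throughout, the free energy landscape of a classical threshold rule has a transition-free path. In the pure 3-spin model the limiting fraction of wrong spins is $0.3879\ldots$, whereas no combination of uniform transverse field and temperature exceeds $1/3$. This limit concerns equilibrium. We also find the corresponding limit for mean-field heat-bath dynamics with a saturating response, and show that the threshold rule escapes it.

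## I. Introduction

Reverse annealing searches for the ground state of an Ising Hamiltonian $H_0$ starting from a guess $a\in\{\pm1\}^N$, called the marked state [1]. Its adiabatic version (ARA) uses

$$H=sH_0-b\sum_j a_j\hat\sigma^z_j-\Gamma\sum_j\hat\sigma^x_j. \tag{1}$$

Only the bias $b$ is present at the start, and only $H_0$ at the end. In between, one looks for a path along which the equilibrium state changes continuously, because in mean-field models a jump generally comes with an exponentially small gap [2,3].

Ohkuwa, Nishimori and Lidar found such paths in the $p$-spin model when the fraction $x$ of wrong spins is small, up to $x\approx0.26$ for $p=3$ [4]. The dynamics was studied in Ref. [5]. Baldwin [6] then argued that the transverse field works by merging two wells of the free energy landscape, and that other fluctuations could do the same. Replacing $\Gamma$ by a temperature $T$ gives simulated reverse annealing (SRA). In numerical scans of a two-pattern Hopfield model, SRA succeeded wherever ARA did, and in a thin additional region. Le and Baldwin found that ARA at nonzero temperature reaches $x\approx0.29$ for $p=3$ [7]. Both papers ask what can be gained by controlling $\Gamma$ and $T$ together.

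If the source of fluctuations is ours to choose, how well does the best one do? We answer this for the model of Ref. [6], among unbiased single-spin fluctuations of finite susceptibility. Theorem 2 gives an obstruction common to the whole class, and Theorem 3 shows that it is the only one, apart from borderline parameters. For the pure 3-spin model the comparison is as follows.

| Fluctuations | Limiting $x$ |
|---|---|
| Transverse field | about 0.26 (numerical [4]) |
| Transverse field at a fixed temperature | about 0.29 (numerical [7]) |
| Any joint schedule of $\Gamma$ and $T$ | at most $1/3$ (Theorem 4) |
| The whole class | exactly $0.3879\ldots$ (Theorems 2 and 3) |

At large $p$, the optimum exceeds what $\Gamma$ and $T$ can achieve by an unbounded factor. The obstruction is nonetheless severe. If the second pattern has a fixed positive weight and $p$ is large, no protocol in the class avoids a transition when the marked state is a local minimum of $H_0$.

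The optimal rule is a variant of the threshold accepting of Dueck and Scheuer [8]. Franz, Hoffmann and Salamon [9] proved that threshold rules are optimal for a different problem, the finite-time control of a Markov chain. Their result does not say when a phase transition can be avoided.

We define the model and protocols in Sec. II and derive the obstruction in Sec. III. Section IV constructs the optimal protocol and then considers dynamics, and Sec. V concludes. Four appendices complete the proofs.

## II. Models

Throughout, $p\ge3$ is odd, $0\le\alpha<1$ and $0<x<1/2$. Write $c=1-x$ and $w=1-2x$. Let $u$ be the magnetization per spin of the $cN$ spins with $a_j=1$, and $d$ that of the $xN$ spins with $a_j=-1$. The target of Ref. [6] is $H_0=-NK(\hat u,\hat d)$, where

$$K(u,d)=m^p+\alpha q^p,\qquad m=cu+xd,\qquad q=cu-xd. \tag{2}$$

The pure $p$-spin model is the case $\alpha=0$. The ground state is $(u,d)=(1,1)$ and the marked state is $(1,-1)$. Their values of $K$ are

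$$K_+=1+\alpha w^p,\qquad K_-=w^p+\alpha.$$

We replace the transverse field by a general driver:

$$H=sH_0-b\sum_ja_j\hat\sigma_j^z+\sum_jV_j,\qquad s,b\ge0. \tag{3}$$

Each $V_j$ is a copy of one operator $V$, which acts on a spin and possibly on a finite-dimensional auxiliary system private to that spin. The driver is *unbiased*: some single-site unitary preserves $V$ and reverses $\hat\sigma^z$. At temperature $T\ge0$, the free energy of one site at magnetization $v$ is

$$F(v)=\min\{\operatorname{Tr}\omega V-TS(\omega):\ \operatorname{Tr}\omega\hat\sigma^z=v\}, \tag{4}$$

where $S$ is the von Neumann entropy. The function $G=F-F(0)$ is continuous, even and convex on $[-1,1]$. The free energy landscape is

$$\Phi(u,d)=-sK(u,d)-bq+cG(u)+xG(d), \tag{5}$$

and its global minimizers on $[-1,1]^2$ are the *equilibrium states*.

We admit every continuous, even, convex $G$ with $G(0)=0$, whether or not it arises from Eq. (4). Its *response* $f(h)$ is a maximizer of $hv-G(v)$, chosen odd in $h$. Every such $G$ defines a classical algorithm: reset a spin in local field $h$ to $+1$ with probability $[1+f(h)]/2$, and to $-1$ otherwise. In the mean-field limit this algorithm descends $\Phi$ (Sec. IV B).

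A *protocol* is a family $(s_t,b_t,G_t)$, continuous in $t\in[0,1]$, with the uniform norm on $G$. It runs from $(0,1,0)$ to $(1,0,0)$ and never equals $(0,0,0)$. We require *finite susceptibility*: if $G_{t_0}\not\equiv0$, there is $\kappa>0$ such that $G_t(v)\ge\kappa v^2$ for all $t$ near $t_0$. Following the phase-diagram criterion of Refs. [4,6], a protocol *succeeds* if its equilibrium states can be chosen continuously in $t$.

A transverse field at temperature $T$ has

$$f(h)=\frac hE\tanh\frac ET,\qquad E=\sqrt{h^2+\Gamma^2}. \tag{6}$$

Since $f(h)\le h/\max(\Gamma,T)$ for $h\geq 0$, we have $G(v)\ge\max(\Gamma,T)v^2/2$. Our class therefore contains ARA, SRA and all joint schedules of $\Gamma$ and $T$. Setting $b=(1-s)(1-\lambda)$, and either $\Gamma$ or $T$ to $(1-s)\lambda$ with the other zero, recovers the two landscapes of Ref. [6] up to constants.

## III. Free energy landscapes

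To treat all fluctuations at once, we compare an equilibrium state with an *average* of competitors, chosen so that $G$ cancels. This resembles the rearrangement arguments of optimal transport. Its simplest form holds for every Ising problem at finite $N$.

**Theorem 1.** *Let $H_0$ be any Ising Hamiltonian, and let $\mathcal E(v)$ be its mean in a product state with $\langle\hat\sigma_j^z\rangle=va_j$. In any Gibbs or ground state of Eq. (3) with $s>0$,*

$$\langle H_0\rangle\le\frac1N\sum_j\mathcal E\big(|\langle\hat\sigma_j^z\rangle|\big). \tag{7}$$

*Proof.* Put $v_j=|\langle\hat\sigma^z_j\rangle|$. By subadditivity of entropy and evenness of $F$, the free energy is at least

$$s\langle H_0\rangle+\sum_j[F(v_j)-bv_j].$$

For each $j$, a product trial state shows that it is at most $s\mathcal E(v_j)+N[F(v_j)-bv_j]$. Average over $j$ and cancel. ∎

For a target with only $p$-body terms, the right side of Eq. (7) is $H_0(a)N^{-1}\sum_jv_j^p$. Thus demagnetizing a fraction $x$ of the spins, with the rest frozen, can raise the equilibrium energy above $H_0(a)$ by at most $x|H_0(a)|$.

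For Eq. (2), a different choice of competitors gives a sharp bound. Define the even polynomial

$$D(r)=\frac{K(1,r)-K(1,-r)}r=2(1-\alpha)\sum_{j\text{ odd}}\binom pjc^{p-j}x^jr^{j-1}, \tag{8}$$

which satisfies $r^{p-1}D(1)<D(r)<D(1)$ for $0\le r<1$. The polynomial that decides success is

$$\boxed{P(r)=K(1,r)-cK_+-xr^pK_-+(c-r)D(r).} \tag{9}$$

**Theorem 2.** *If $P(r)<0$ for some $r\in[0,c]$, no protocol succeeds. Moreover, if the protocol arises from Eq. (3) at $T=0$, with $V(t)$ continuous and independent of $N$, its minimum spectral gap is at most $e^{-\gamma N}$ for some $\gamma>0$ and all large $N$ with $xN$ an integer.*

We first need to control the paramagnet $(0,0)$.

**Lemma 1.** *In any protocol, all equilibrium states have $u\ge0$, and the origin is the only one when $s=b=0$. The equilibrium states with $d>0$ are bounded away from the origin, uniformly in $t$.*

*Proof.* If $s=b=0$, then $G\ge\kappa v^2$ and the origin is the unique minimizer. Otherwise, reversing a negative $u$ increases both $m$ and $q$, and so lowers $\Phi$.

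Suppose that equilibrium states with $d>0$ approach the origin at times tending to $t_0$. Then the origin is an equilibrium state at $t_0$. Hence $G_{t_0}\not\equiv0$, since otherwise the marked state would have $\Phi<0$. Put $\epsilon=\max(u,d)$. Comparison with $(u,-d)$ gives

$$2xbd\le s[K(u,d)-K(u,-d)]=O(d\epsilon^{p-1}),$$

so $b=O(\epsilon^{p-1})$. Comparison with the origin then gives $0\ge\Phi(u,d)\ge x\kappa\epsilon^2-O(\epsilon^p)$. This is impossible for small $\epsilon$. ∎

*Proof of Theorem 2.* By continuity we may take $0<r<c$. Suppose that $(u,ru)$ is an equilibrium state with $u>0$. Then

$$\Phi(u,ru)\le\Phi(u,-ru),\qquad \Phi(u,ru)\le c\,\Phi(u,u)+x\,\Phi(ru,-ru). \tag{10}$$

The function $G$ cancels from both inequalities. Since $K$ is homogeneous, they become

$$2xb\le su^{p-1}D(r),$$

$$0\le su^p[K(1,r)-cK_+-xr^pK_-]+2xbu(c-r).$$

Together these give $su^pP(r)\ge0$. Therefore $s=0$, and then $b=0$, contradicting Lemma 1. The ray $d=ru$, $u>0$, thus contains no equilibrium state.

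It follows that, for some $\delta>0$, no equilibrium state of the protocol lies in the strip

$$0<d-ru<\delta. \tag{11}$$

Otherwise, equilibrium states with $d>0$ would accumulate at an equilibrium state on the ray or at the origin, and we have excluded both. But $d-ru$ starts at $-1-r$ and ends at $1-r$, so it must jump. Appendix A derives the gap bound from Eq. (11). ∎

Without finite susceptibility, the same argument forces a successful protocol through a time at which the paramagnet is an equilibrium state. Such a protocol gains nothing from the guess, since it could have started there. Continuous routes out of the paramagnet do exist under inhomogeneous driving [10], which leaves some spins with no transverse field at all.

## IV. Threshold reverse annealing

Raising $G$ everywhere except at $\pm u$ and $\pm d$ can only help a state $(u,d)$ to be the global minimum. The most that convexity allows is linear interpolation between these points. This suggests

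$$G(v)=\theta\max(|v|-r,0),\qquad f(h)=\begin{cases}r\operatorname{sgn}h,&|h|<\theta,\\ \operatorname{sgn}h,&|h|>\theta.\end{cases} \tag{12}$$

A spin in a strong field always aligns with it, while a spin in a weak field aligns with probability $(1+r)/2$. We add a small term $\kappa v^2$ to make the susceptibility finite, and call the result *threshold reverse annealing* (TRA).

### A. Thermodynamics

**Theorem 3.** *If $P>0$ on $[0,c]$, some TRA protocol succeeds. Its equilibrium state is unique and has $u=1$ at all times.*

*Proof.* Begin with $s=1$ and $\kappa=0$, and write $g=2xb>0$. Given $\rho\in(-1,1)$, we want $(1,\rho)$ to be the unique equilibrium state. Set $r=|\rho|$ and define

$$U=K+bq,\qquad \bar U(v)=\max_\pm U(v,\pm v),$$

$$\mu=U(1,\rho)-c\bar U(1)-x\bar U(r). \tag{13}$$

Call $(\rho,g)$ *admissible* if $\mu>0$ and, when $\rho\ne0$, also $\rho[D(\rho)-g]>0$. The second condition says that $U(1,\rho)>U(1,-\rho)$.

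*Step 1: an admissible pair gives a unique minimum.* Use Eq. (12) with

$$\theta=\frac{\bar U(1)-\bar U(r)}{1-r}>0.$$

Every minimizer has $u\ge0$, by the reflection in Lemma 1. If $d>u$, replacing $(u,d)$ by $(m,m)$ preserves $m$ and increases $q$. If $d<-u$, replacing it by $(q,-q)$ preserves $q$ and increases $m$. By convexity, neither replacement increases $cG(u)+xG(d)$. All minimizers therefore lie in the sector $|d|\le u$, where $m,q\ge0$ and $K$ is convex.

The lines $u=r$ and $d=\pm r$ cut this sector into polygons on which $-\Phi$ is convex. Their vertices are the origin, $(r,\pm r)$, $(1,\pm1)$ and $(1,\pm r)$. At the first three kinds of vertex, $-\Phi\le\bar U(r)$. At $(1,\rho)$, we have $-\Phi=\bar U(r)+\mu$. Admissibility thus makes $(1,\rho)$ strictly better than every other vertex, and hence than every other point.

*Step 2: admissible pairs connect the two ends.* The maximum defining $\bar U$ is decided by

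$$U(v,v)-U(v,-v)=v[v^{p-1}D(1)-g].$$

This gives

$$\mu=\begin{cases}L(r),&\rho\le0,\ \ g\ge D(1),\\ K(1,r)-cK_+-xr^pK_-+(c-r)g,&\rho\ge0,\ \ r^{p-1}D(1)\le g\le D(1),\\ K(1,r)-(c+xr^p)K_++c(1-r)g,&\rho\ge0,\ \ g\le r^{p-1}D(1),\end{cases} \tag{14}$$

where

$$L(r)=K(1,-r)-(c+xr^p)K_-=P(r)+c[D(1)-D(r)]. \tag{15}$$

We use four arcs, with $r_1\in(c,1)$ fixed by the last one.

1. For $-1<\rho\le0$, take $g=2D(1)$. On $[0,c]$ we have $L\ge P>0$. Appendix B shows that $L>0$ on $[c,1)$ as well.

2. For $0\le\rho\le c$, take $g=D(\rho)-\epsilon$. At $\epsilon=0$ we have $\mu=P(\rho)$, so the whole arc is admissible for small $\epsilon>0$.

3. For $c\le\rho\le r_1$, take $g=\rho^{p-1}D(1)$. Then $\mu$ is a polynomial in $\rho$, equal to $P(c)>0$ at $\rho=c$ and to zero at $\rho=1$. Its coefficients of degrees $1,\ldots,p-1$ are positive. Its leading coefficient, $(1-\alpha)x^p-xK_--D(1)$, is negative. Hence $\mu'/\rho^{p-1}$ is strictly decreasing, so $\mu$ first rises and then falls on $(0,\infty)$. It is therefore positive on $[c,1)$.

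4. For $r_1\le\rho<1$, take $g=D(1)/2$. The last line of Eq. (14) vanishes at $r=1$, with derivative $-px\alpha(w^{p-1}+w^p)-cg<0$. Choose $r_1$ close enough to 1 that this expression is positive on $[r_1,1)$ and $r_1^{p-1}>1/2$.

The sign condition holds on all four arcs, by the inequalities below Eq. (8). At fixed $\rho$, $\mu$ is concave in $g$, so the admissible values of $g$ form an interval. We can therefore join consecutive arcs by varying $g$ alone.

*Step 3: the endpoints.* As $\rho\to\pm1$, $G$ tends uniformly to zero. When $G=0$ and $s,b>0$, the argument of Step 1 leaves only the candidates $(1,\pm1)$. The marked state wins if $2xb>sD(1)$, and the ground state wins if $2xb<sD(1)$. Straight lines in $(s,b)$ thus connect $(0,1)$ to the first arc and the last arc to $(1,0)$, with no change of equilibrium state.

Finally, Appendix B shows that a positive term $\kappa_tv^2$ can be added without moving the minimum. ∎

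Theorems 2 and 3 decide every parameter set except those with $\min_{[0,c]}P=0$. For example, Eq. (15) gives $P(0)\le L(0)$, so success requires

$$(1+\alpha)(1-x)^{p-1}\ge(1-2x)^p+\alpha. \tag{16}$$

Ref. [6] uses $p=5$, $\alpha=0.9$, $x=0.2$ to illustrate the failure of both ARA and SRA. There the left side is $0.778$ and the right side is $0.978$. No joint schedule of $\Gamma$ and $T$, nor any other protocol in our class, removes that transition.

Appendix C evaluates the criterion in three further cases.

**Corollary.**

*(a) For $p=3$ and $\alpha=0$, some protocol succeeds if $x<x_*$ and none does if $x>x_*$. Here $x_*=0.3879\ldots$ is the root in $(0,1/2)$ of*

$$8x^4-27x^3+39x^2-27x+6=0. \tag{17}$$

*(b) Fix $\alpha$ and $z>0$, and let $x=z/p$. For all large odd $p$, some protocol succeeds if $z<z_\alpha$ and none does if $z>z_\alpha$. Here $z_\alpha$ is the unique positive solution of*

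$$z(1-\alpha e^{-2z})=(1-\alpha)(1-e^{-2z}). \tag{18}$$

*In particular, $z_0=0.7968\ldots$.*

*(c) Fix $\alpha\in(0,1)$. For all large odd $p$, no protocol succeeds at any $x$ with $(1-2x)^{p-1}\le\alpha$.*

In the marked state, $H_0$ exerts a field $p(w^{p-1}-\alpha)$ on each wrong spin as $N\to\infty$. Part (c) therefore covers every case in which the marked state is a local minimum.

A transverse field and a temperature fall short of these limits, as Appendix D shows.

**Theorem 4.** *Consider protocols with the response of Eq. (6), with $\Gamma$ and $T$ varied independently. None succeeds if $x>1/p$. For each $z>0$ and all large odd $p$, none succeeds if $x\ge z/p$.*

### B. Dynamics

A protocol need not stay in equilibrium, and Ref. [6] notes that crossing a spinodal may release a trapped state. We therefore also consider that paper's dynamical criterion, the final magnetization with $N\to\infty$ taken first.

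Reset each spin at unit rate by the rule of Sec. II. The mean-field equations are

$$\dot u=-u+f_t(A+B),\qquad \dot d=-d+f_t(A-B), \tag{19}$$

where $A=spm^{p-1}$ and $B=s\alpha pq^{p-1}+b$. The initial state is $(1,-1)$. Each magnetization moves toward a minimum of the convex function $G(v)-hv$, so $\Phi$ is nonincreasing when the controls are fixed.

In this subsection we allow arbitrary schedules with $s,b\ge0$ and drop the finite-susceptibility condition. Call a response *saturating* if $f(h)/h$ is nonincreasing for $h>0$. Eq. (6) is saturating. The heat-bath version of SRA is thus included, although Metropolis rates and coherent quantum evolution obey different equations. Define

$$\Lambda=\alpha\max_{0\le r\le1}\frac{1-r}{1+r}\left(\frac{c+xr}{c-xr}\right)^{p-1}. \tag{20}$$

**Theorem 5.** *The following hold for Eq. (19).*

*(a) If $\Lambda>1$, every schedule of saturating responses has $m(t)<1-x$ for all $t$.*

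*(b) If $\Lambda<1$, some schedule of saturating responses converges exponentially to $(1,1)$.*

*(c) Whatever the value of $\Lambda$, some schedule of the responses in Eq. (12) converges exponentially to $(1,1)$.*

*Proof.* (a) The maximum in Eq. (20) is attained at some $r\in(0,1)$. In a neighborhood of the ray $d=-ru$, $u>0$, we have $(1-r)\alpha q^{p-1}>(1+r)m^{p-1}$. Hence

$$r(A+B)\le B-A\le A+B,$$

and saturation gives $f_t(B-A)\ge rf_t(A+B)$. Thus $Y=-d-ru$ obeys $\dot Y\ge-Y$ in that neighborhood.

Since $A,B\ge0$, we also have $u(t)\ge e^{-t}>0$. If $Y$ had a first zero, $e^tY$ would be positive and nondecreasing just before it, which is impossible. So $d<-ru<0$ at all times, and $m<c$.

(b) Take $s=1$ and $b=0$. Let $f_t(h)$ be $h/h_t$ clipped to $[-1,1]$, with $h_t=A+B$ along the trajectory. Then $u=1$, and $r=-d$ obeys

$$\dot r=-r+\frac{B-A}{B+A}.$$

Because $\Lambda<1$, the right side is strictly negative on $[0,1]$, so $d$ reaches zero in finite time. Now switch to $f=\operatorname{sgn}$. Since $A>B$ for $u=1$ and $d\ge0$, we have $\dot d=1-d$ from then on.

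(c) Again take $s=1$ and $b=0$. If $\alpha>0$, use Eq. (12) with $r=0$ and $\theta=\max(A,B)$. Then $|A-B|<\theta<A+B$, so $u=1$ and $d=-e^{-t}$. The ratio $B/A$ tends to $\alpha<1$, so $A>B$ after a finite time. If $\alpha=0$, this holds from the start. Switching to $r=1$ then gives $\dot d=1-d$, because $A-B$ increases with $d$. ∎

For $p=5$ and $\alpha=0.9$, we have $\Lambda=0.9$ at $x=0.2$ and $\Lambda>1.8$ at $x=0.3$. A saturating response can thus solve the first instance out of equilibrium, although Eq. (16) rules out every transition-free protocol. The second instance requires a non-saturating response.

## V. Conclusion

In the two-pattern Hopfield model, the sign of $P$ settles how much can be gained by changing the single-spin fluctuations of reverse annealing, within the finite-susceptibility class and apart from borderline parameters. Two comparisons of free energy, Eq. (10), obstruct every protocol, and a classical threshold rule succeeds wherever they leave room. The source of the fluctuations matters quantitatively: at large $p$, the best rule tolerates an error fraction larger by an unbounded factor than any combination of uniform transverse field and temperature.

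Our schedules use knowledge of $p$, $\alpha$ and $x$, so they establish what is possible and do not tell us how to tune an unknown instance. Drivers that couple different spins [11] lie outside our class. We have also left open whether a joint schedule of $\Gamma$ and $T$ can beat both ARA and SRA within the bounds of Theorem 4. Theorem 1 requires no symmetry, and it would be interesting to learn whether it yields a similar obstruction in spin glasses.

## Appendix A: Spectral gap

We use standard localization and decay arguments for Schrödinger operators [12]. All estimates are uniform in $t$. Shift $V$ so that $F=G$, and choose $C$ with $\|H\|\le CN$. Let $\psi$ be a normalized ground state with energy $E_0$. A product trial state gives $E_0\le N\min\Phi+o(N)$.

Put $W=\hat d-r\hat u$. By Eq. (11) and compactness, there is $\eta>0$ such that $\Phi\ge\min\Phi+3\eta$ on the closed strip $|d-ru-\delta/2|\le\delta/4$. We claim that, for large $N$, every vector $\phi$ supported in this strip obeys

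$$\langle\phi|H-E_0|\phi\rangle\ge\eta N\|\phi\|^2. \tag{A1}$$

Choose finitely many real Lipschitz functions $\chi_i(u,d)$ with $\sum_i\chi_i^2=1$, each supported in a box on which $sK$ varies by at most $\eta$. As an operator, $\chi_i$ is within $O(1/N)$ of one that does not act on site $j$. Hence $\|[\chi_i,V_j]\|=O(1/N)$, and

$$\Big\|H-\sum_i\chi_iH\chi_i\Big\|=\Big\|\sum_i\chi_i[\chi_i,H]\Big\|=O(1).$$

Consider a nonzero $\chi_i\phi$, normalized. Its mean magnetizations $(\bar u,\bar d)$ lie in both the box and the strip, because these sets are convex. Eq. (4) gives $\langle V_j\rangle\ge G(\langle\hat\sigma_j^z\rangle)$. By convexity of $G$, its energy is at least

$$N[\Phi(\bar u,\bar d)-\eta]\ge N[\min\Phi+2\eta].$$

Summing over $i$ proves Eq. (A1).

The Hamiltonian changes $W$ by at most $\ell=2/(xN)$. Let $\Pi_n$ project onto $|W-\delta/2|\le n\ell$, and put $\nu_n=\|\Pi_n\psi\|^2$. For $n\ell\le\delta/4$, Eq. (A1) and the eigenvalue equation give

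$$\eta N\nu_n\le-\langle\psi|\Pi_nH(\Pi_{n+1}-\Pi_n)|\psi\rangle\le CN\sqrt{\nu_n(\nu_{n+1}-\nu_n)}.$$

Thus $\nu_{n+1}\ge(1+\eta^2/C^2)\nu_n$ for a number of steps proportional to $N$. Since $\nu_n\le1$, the weight $\nu_1$ is exponentially small.

If the ground state is ever degenerate, the gap bound is immediate. Otherwise it varies continuously. Let $\Pi$ project onto $W>\delta/2$. At both endpoints $G=0$, so the driver can take its minimum energy on every spin configuration. The ground state is then supported on the classical minimizer, and $\|\Pi\psi\|^2$ runs from 0 to 1.

At a time when $\|\Pi\psi\|^2=1/2$, the unit vector $(2\Pi-1)\psi$ is orthogonal to $\psi$. Its energy exceeds $E_0$ by

$$-4\langle\psi|\Pi H(1-\Pi)|\psi\rangle\le4CN\nu_1.$$

This completes the proof of Theorem 2.

## Appendix B: Details of the transition-free path

**Positivity of $L$.** We show that $P(c)>0$ implies $L>0$ on $[c,1)$. We know that $L(c)>0$ and $L(1)=0$. If the claim fails, there is $r\in(c,1)$ with $L(r)\le0$, $L'(r)=0$ and $L''(r)\ge0$.

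Write $m=c-xr$ and $q=c+xr$. The equation $L'=0$ reads

$$r^{p-1}K_-=\alpha q^{p-1}-m^{p-1}.$$

Using it, the other two conditions become

$$\alpha q^{p-1}+m^{p-1}\le K_-,\qquad \alpha q^{p-2}\le m^{p-2}.$$

With $R=\alpha(q/m)^{p-1}$, it follows that

$$r^{p-1}\le\frac{R-1}{R+1}\le\frac{q-m}{q+m}=\frac{xr}c. \tag{B1}$$

In particular $x>c^{p-1}$, and so $x-c^p>x^2$. Next,

$$P(c)=c^p(1+x)^p+\alpha c^{2p}-cK_+-xc^pK_-.$$

Since $K_+\ge1$ and $K_-\ge\alpha$, positivity of $P(c)$ requires

$$(1+x)(1-x^2)^{p-1}-1>\alpha x^2c^{p-1}. \tag{B2}$$

The left side is at most $e^{x-(p-1)x^2}-1$, so $x<1/(p-1)$. For $p\ge5$ this gives $c^{p-1}>(3/4)^4>1/4>x$, a contradiction.

For $p=3$, the inequality $x>c^2$ gives $x>0.38$. The left side of Eq. (B2) decreases for $x>1/5$. It is below $0.0103$ at $x=0.38$ and negative at $x=0.39$. Hence $x<0.39$, and since $x^2c^2>0.055$, we get $\alpha<0.19$.

On the other hand, Eq. (B1) now gives $0.61<r\le x/c<0.64$. Therefore $R\ge(1+r^2)/(1-r^2)>2$ and $m/q>0.41$. Thus $\alpha=R(m/q)^2>0.33$, again a contradiction.

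**Finite susceptibility.** Take a compact portion of the path on which $|\rho|<1$, and add $\kappa v^2$ to $G$. By uniqueness and compactness, the new minimizers approach $(1,\rho)$ uniformly as $\kappa\to0$.

The original $-\Phi$ is convex on the segment from $(r,\rho)$ to $(1,\rho)$ and is larger at the second endpoint. So $\partial_u\Phi<0$ there. This inequality persists in a uniform neighborhood for small $\kappa$, and hence the new minimizers have $u=1$.

Along $u=1$ we have $\partial_d^2K\ge p(p-1)x^2w^{p-2}>2x\kappa$ for small $\kappa$. The new $-\Phi$ is then strictly convex between consecutive points of $\{\pm1,\pm r\}$, so the minimizing $d$ is one of those points. Proximity to $\rho$ excludes $\pm1$. The added term is even, so $-\rho$ still loses to $\rho$ when they differ.

Thus every sufficiently small $\kappa$ works on each compact portion. Exhausting the open part of the path by such portions, we can choose a continuous $\kappa_t>0$ that respects these bounds and tends to zero at both ends. Elsewhere $G\equiv0$, so the resulting protocol has finite susceptibility.

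## Appendix C: Evaluating the criterion

**Part (a).** For $p=3$ and $\alpha=0$,

$$P(r)=x(1-r)\big[cw(4-3x)+c(1-8x+6x^2)r+(x^2+w^3)r^2\big].$$

For $x\le1/3$, the bracket is at least $c(1-r)>0$. For $x>1/3$, it is convex, and its derivative at $r=c$ is $c(2w^2+2w^3-1)<0$. Its minimum on $[0,c]$ is therefore at $r=c$, where it equals $c$ times the quartic in Eq. (17). That quartic decreases on $[0,1/2]$ and changes sign between $0.3879$ and $0.3880$.

**Part (b).** By Eq. (15), $P(r)=J(r)+xK_-(1-r^p)$, where

$$J(r)=K(1,-r)-K_--c[D(1)-D(r)].$$

The function $J$ is convex on $[0,1]$ and vanishes at 1. If $p\to\infty$ with $px\to z\in(0,\infty)$, then $K(1,r)\to e^{-z}(e^{zr}+\alpha e^{-zr})$ locally uniformly in complex $r$. So $J$ and $J'$ converge uniformly on $[0,1]$, and the limit $J_\infty$ satisfies

$$\frac{J_\infty'(1)}z=1-\alpha e^{-2z}-(1-\alpha)\frac{1-e^{-2z}}z.$$

The right side increases strictly from $\alpha-1$ to 1, and its zero is $z_\alpha$.

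If $z<z_\alpha$, then $J'(1)<0$ for large $p$, and convexity gives $P\ge J>0$ on $[0,1)$. If $z>z_\alpha$, then $J_\infty(r)<0$ at some fixed $r\in(0,1)$. For large $p$ we then have $r<c$ and $P(r)<0$.

**Part (c).** At $z=\frac12\log(1/\alpha)$,

$$J_\infty'(1)=(1-\alpha^2)(z-\tanh z)>0,$$

so $\frac12\log(1/\alpha)>z_\alpha$. Suppose that there are successful instances with $p\to\infty$ and $w^{p-1}\le\alpha$. Pass to a subsequence on which $px$ has a limit $z$, possibly infinite. If $z$ is finite, then $e^{-2z}\le\alpha$, so $z>z_\alpha$ and the preceding argument gives a contradiction. If $z$ is infinite, then $c^{p-1}\to0$ and Eq. (16) fails.

## Appendix D: Transverse field and temperature

Suppose that a protocol with the response of Eq. (6) succeeds. At the last time with $d\le0$, we have $d=0$, and Lemma 1 gives $u>0$. At this time $G\not\equiv0$. Otherwise $\Phi$ would be strictly concave, or linear and nonconstant, in $d$ near zero.

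The response is then smooth, with $f'>0$ and $|f|<1$, so the minimum is interior. Stationarity gives $A=B$ and $u=f(h)$, where $h=2spm^{p-1}>0$ and $m=q=cu$.

Put $k=(p-1)/2$ and $X=cf'(h)+xf'(0)$. Since $G''(f(h))=1/f'(h)$, the second derivative of $\Phi$ in the direction $(f'(h),f'(0))$ is at most

$$X-sp(p-1)m^{p-2}X^2.$$

This must be nonnegative, so $khX\le cf(h)$. Equivalently,

$$\frac{kx}c\le\frac{f(h)}{hf'(0)}-k\frac{f'(h)}{f'(0)}. \tag{D1}$$

Now use the partial-fraction expansion

$$\frac{\tanh(E/T)}E=\sum_{n\ge0}\frac{2T}{E^2+\pi^2T^2(n+\frac12)^2},$$

or $1/E=(2/\pi)\int_0^\infty dy/(E^2+y^2)$ when $T=0$. In either case there is a probability distribution on $y>0$, independent of $h$, for which

$$\frac{f(h)}{hf'(0)}=\langle\xi\rangle,\qquad\frac{f'(h)}{f'(0)}=\langle2\xi^2-\xi\rangle,\qquad\xi=\frac{y^2}{y^2+h^2}.$$

Since $k\ge1$ and $f'>0$, the right side of Eq. (D1) is at most $2\langle\xi(1-\xi)\rangle\le1/2$. Thus $(p-1)x\le c$, which is $x\le1/p$.

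For the second claim, let $x\ge z/p$, so that $kx/c\ge z/3$. Eq. (D1) is unchanged by a common rescaling of $h$, $\Gamma$ and $T$, so take $\max(\Gamma,T)=1$. Then $f'(0)\ge\tanh1$, and Eq. (D1) forces $h\le3/(z\tanh1)$.

On the resulting compact set of $(h,\Gamma,T)$, the ratio $f'(h)/f'(0)$ is continuous and positive. It is therefore at least some $\epsilon_z>0$. The right side of Eq. (D1) is at most $1-k\epsilon_z$, which is negative for large $p$. This proves Theorem 4.
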